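# On Boolean Control Networks with Maximal and Nearly Maximal Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean control network (BCN) with $n$ state-variables and $1\le m\le n$ inputs has topological entropy at most $m\log 2$. Laschov and Margaliot characterized the BCNs that attain this bound, and showed that recognizing them is NP-hard.

We prove the sharp quantitative form of their characterization. For all $1\le m\le n$, we determine the second largest entropy, and show that exactly one transition graph, up to isomorphism, attains it. We also show that, as $n-m\to\infty$, the number of possible entropy values is $2^{(1+o(1))(n-m)(2^m-1)2^n}$. The same estimate holds for the values in an interval that ends at the second largest entropy and is exponentially shorter than the gap above it.

Finally, we show that deciding whether the entropy is maximal is coNP-complete for $m=n$, and PSPACE-complete for $1\le m<n$. If $1\le m\le n-n^{\varepsilon}$ for a fixed $\varepsilon>0$, it is PSPACE-hard even to distinguish maximal entropy from zero entropy.

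## 1. Introduction

In a Boolean network (BN), finitely many binary variables are updated in discrete time by logical rules. Such networks have served as models of gene regulation since the work of Kauffman (1969). Adding binary inputs gives a Boolean control network (BCN). The algebraic state-space representation (ASSR) of Cheng, Qi and Li (2011) turns many control problems for BCNs into problems on non-negative matrices of exponential size.

This exponential size reflects a real computational difficulty. Akutsu et al. (2007) proved that several control problems for BCNs are NP-hard. Reachability problems in such networks are typically PSPACE-complete (see, e.g., Alhazov et al. (2023)).

Hochma et al. (2013) introduced the topological entropy of a BCN, which is the exponential growth rate of the number of its state trajectories. With $n$ state-variables and $m\le n$ inputs, it is at most $m\log 2$. Laschov and Margaliot (2014) showed that equality holds exactly when there is a nonempty invariant set of states, each of which has $2^m$ distinct successors. They also proved that testing this is NP-hard, and asked which other entropy values can occur for given $n$ and $m$. Their result does not say how much entropy is lost when the condition fails.

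Related questions have been studied in symbolic dynamics and in matrix theory. Lind (1984) characterized the entropies of shifts of finite type when the size of the graph is unrestricted. Guibas and Odlyzko (1981) and Lind (1989) analyzed the effect of forbidding one word. Xi and Wang (2020) gave lower bounds on the difference between the maximal out-degree and the spectral radius of a strongly connected irregular digraph. For undirected graphs, see Stevanović (2004) and Cha and Shan (2026). Abrams et al. (2022) and Mérai and Shparlinski (2023) gave lower bounds on the numbers of eigenvalues and characteristic polynomials of integer matrices with bounded entries. These counts impose no bound on the number of nonzero entries in a column.

In this paper, we strengthen the results of Laschov and Margaliot in three ways. Throughout, $1\le m\le n$.

1. We show that their structural condition already follows when the entropy exceeds $\log\beta$, where $\beta<2^m$ is the positive root of
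$$(2^m-1)\sum_{i=1}^{2^n-2^m+2}z^{-i}=1 .$$
This threshold is the best possible for all $n$ and $m$, and a unique transition graph attains it (Theorem 3).
2. For $n-m\to\infty$, we find the logarithm of the number of entropy values asymptotically, including the leading constant. On this scale, the full count is already reached in a very short interval ending at $\log\beta$ (Theorem 4).
3. We show that deciding maximal entropy is coNP-complete for $m=n$ and PSPACE-complete for $m<n$. We also prove hardness of approximation for $m\le n-n^\varepsilon$, and a tight exponential lower bound under the strong exponential time hypothesis (Theorem 5).

Section 2 fixes the notation and recalls the known results that we use. Section 3 states and proves the new results, and Section 4 lists some remaining questions.

## 2. Preliminaries

Let $\mathcal S:=\{0,1\}$. We write $\mathcal B_n^m$ for the set of BCNs
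$$X(k+1)=f(X(k),U(k)),\qquad X(k)\in\mathcal S^n,\quad U(k)\in\mathcal S^m,$$
where $f=(f_1,\dots,f_n)$. Let $N:=2^n$.

The set of *successors* of a state $a$ is $R(a):=\{f(a,u):u\in\mathcal S^m\}$. The *transition graph* has the $N$ states as vertices, and one edge from $a$ to each $b\in R(a)$. It may have loops, but it has no multiple edges. Conversely, every such graph on $N$ vertices with all out-degrees in $\{1,\dots,2^m\}$ is the transition graph of a BCN in $\mathcal B_n^m$.

Let $M$ be the zero-one matrix with $M_{ba}=1$ if and only if $b\in R(a)$. In the ASSR, $M$ is the Boolean sum of the transition matrices of the $2^m$ constant inputs.

Let $\mathcal A^j$ be the set of state trajectories $X(0)\dots X(j-1)$, over all initial states and all controls. The *topological entropy* is
$$h_S:=\lim_{j\to\infty}\frac1j\log|\mathcal A^j| .$$

**Theorem 1** (Hochma et al. (2013)). *We have $h_S=\log\lambda_M$, where $\lambda_M$ is the Perron root (spectral radius) of $M$.*

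Every state has a successor, so $\lambda_M\ge1$. We use the following standard facts (Horn and Johnson (1985), Ch. 8). For $\lambda=\lambda_M$, the system
$$\lambda\, w(a)=\sum_{b\in R(a)}w(b)\quad\text{for all states }a \tag{1}$$
has a nonzero solution $w\ge0$. If (1) has a strictly positive solution, then $\lambda=\lambda_M$. Also, $\lambda_M$ is the Perron root of some strongly connected component of the graph.

Fix an integer $v$ such that
$$2\le v\le N\quad\text{and}\quad |R(a)|\le v\ \text{ for all }a. \tag{2}$$
The choice $v=2^m$ is always possible, and (2) implies $h_S\le\log v$. Call a state $a$ *full* if $|R(a)|=v$, and *deficient* otherwise. A *full trap* is a nonempty set $Y$ of full states with $R(a)\subseteq Y$ for all $a\in Y$. There is no full trap if and only if every state can reach a deficient state in zero or more steps.

In this terminology, the result that we improve reads as follows.

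**Theorem 2** (Laschov and Margaliot (2014)). *Let $v=\max_a|R(a)|$. Then $h_S=\log v$ if and only if there is a full trap.*

## 3. Main results

### 3.1 The second largest entropy

For $\ell\ge1$, let $\beta_\ell$ be the unique positive solution of
$$(v-1)\sum_{i=1}^{\ell}z^{-i}=1. \tag{3}$$
Then $v-1=\beta_1<\beta_2<\dots<v$. These numbers are familiar: $\beta_\ell$ is the growth rate of the words over $v$ letters that avoid $\ell$ consecutive copies of a given letter. Define
$$d:=N-v+2,\qquad \beta:=\beta_d,\qquad \delta:=v-\beta .$$

Take $\ell=d$ and $z>1$. Summing the geometric series shows that the left-hand side of (3) is at least $1$ if and only if $z^d(v-z)\ge v-1$, and that the cases of equality correspond. Hence $\delta=(v-1)\beta^{-d}$. For $z=v-v^{1-d}$ we have
$$z^d(v-z)=v(1-v^{-d})^d\ge v-dv^{1-d}\ge v-1,$$
so this $z$ is at most $\beta$. Therefore
$$(v-1)v^{-d}<\delta\le v^{1-d}. \tag{4}$$

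Our first result shows that a large entropy forces a finite-horizon version of a full trap. The proof follows a shortest path from a maximal entry of the Perron vector. This is a standard device in the study of irregular graphs (see, e.g., Stevanović (2004)).

**Proposition 1.** *Assume (2). If $h_S>\log\beta_\ell$, then there is a state $a_0$ such that every state reachable from $a_0$ in fewer than $\ell$ steps is full.*

*Proof.* Let $\lambda=\lambda_M$. Take a solution $w\ge0$ of (1) with $\max w=1$, and a state $a_0$ with $w(a_0)=1$. If $a_0$ cannot reach a deficient state, we are done. Otherwise, let $a_0,\dots,a_{k-1}$ be a shortest path from $a_0$ to the set of deficient states. By (1),
$$\begin{aligned}
\lambda w(a_i)&\le v-1+w(a_{i+1}),\qquad 0\le i\le k-2,\\
\lambda w(a_{k-1})&\le v-1 .
\end{aligned}\tag{5}$$
Multiply the inequality for $a_i$ by $\lambda^{-i-1}$ and add. This gives
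$$1\le(v-1)\sum_{i=1}^k\lambda^{-i}, \tag{6}$$
that is, $\lambda\le\beta_k$. Since $\lambda>\beta_\ell$, the path has $k-1\ge\ell$ steps. $\square$

We now define the extremal graph $G^*$. Its vertex set is the disjoint union of a *core* $K$ of size $v-1$ and a *chain* $\{1,\dots,d-1\}$. The successor sets are
$$\begin{aligned}
R(c)&=K\cup\{1\},&&c\in K,\\
R(i)&=K\cup\{i+1\},&&1\le i\le d-2,\\
R(d-1)&=K.
\end{aligned}$$

**Theorem 3.** *For a BCN that satisfies (2), the following conditions are equivalent:*

*(a) $h_S=\log v$;*

*(b) there is a full trap;*

*(c) $h_S>\log\beta$.*

*Furthermore, $h_S=\log\beta$ if and only if the transition graph is isomorphic to $G^*$.*

*Proof.* A full trap gives $|\mathcal A^j|\ge v^{j-1}$, so (b) implies (a). Since $\beta<v$, (a) implies (c).

Suppose that (b) fails, and take $w$ and $a_0,\dots,a_{k-1}$ as in the proof of Proposition 1. If $k\ge2$, then $a_0$ is full. As the path is shortest, none of $a_2,\dots,a_{k-1}$ lies in $R(a_0)$. Hence
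$$v+(k-2)\le N, \tag{7}$$
so $k\le d$. This also holds when $k=1$. Thus $\lambda_M\le\beta_k\le\beta$, and (c) fails. This proves the equivalence.

Now suppose that $h_S=\log\beta$. Then (b) fails, and the argument above gives $k=d\ge2$. Equality holds in (6), and hence in every inequality in (5). Therefore
$$w(a_i)=(v-1)\sum_{j=1}^{d-i}\beta^{-j},\qquad 0\le i\le d-1. \tag{8}$$
In particular, $1=w(a_0)>w(a_1)>\dots>w(a_{d-1})>0$.

Let $K:=R(a_0)\setminus\{a_1\}$, so that $|K|=v-1$. Equality in (7) shows that every state belongs to $K$ or to $\{a_1,\dots,a_{d-1}\}$. Equality in (5) for $a_0$ shows that $w=1$ on $K$. Thus $K$ is exactly the set where $w=1$. The other equalities in (5) now force
$$R(a_i)=K\cup\{a_{i+1}\}\quad(1\le i\le d-2),\qquad R(a_{d-1})=K.$$
For $c\in K$, (1) gives $\sum_{b\in R(c)}w(b)=\beta=v-1+w(a_1)$. This is the sum of the $v$ largest entries of $w$, and $K\cup\{a_1\}$ is the only set of at most $v$ states with this sum. Hence $R(c)=K\cup\{a_1\}$, and the graph is isomorphic to $G^*$.

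Conversely, on $G^*$ put $w=1$ on $K$, and let $w(i)$ be the right-hand side of (8). This is a strictly positive solution of (1) with $\lambda=\beta$, so $\lambda_M=\beta$. $\square$

Since $G^*$ is a transition graph, taking $v=2^m$ yields the following.

**Corollary 1.** *For all $1\le m\le n$, the second largest entropy in $\mathcal B_n^m$ is $\log\beta$, where $v=2^m$ and $d=2^n-2^m+2$. The matrix $M$ of a BCN with this entropy is unique up to permutation similarity.*

**Example 1.** Let $v=2^m$, and read states and inputs as integers in $\{0,\dots,N-1\}$ and $\{0,\dots,v-1\}$. The BCN
$$f(X,U)=\begin{cases}U,&U\le v-2,\\ \big(\max\{X,v-2\}+1\big)\bmod N,&U=v-1,\end{cases}$$
has transition graph $G^*$, with core $\{0,\dots,v-2\}$. For $n=m=1$ we get $\beta=(1+\sqrt5)/2$. For $n=2$ and $m=1$ we get $\beta^4=\beta^3+\beta^2+\beta+1$, so $\beta\approx1.9276$.

**Remark 1.** By (4), for fixed $m$ the gap below the maximal entropy is doubly exponentially small in $n$. The opposite extreme $v=N$ concerns zero-one matrices with at most $N^2-1$ ones, and belongs to the problem studied by Brualdi and Hoffman (1985) and Friedland (1985).

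### 3.2 The number of entropy values

Theorem 3 shows that no entropy lies strictly between $\log\beta$ and $\log v$. We now show that entropy values are abundant immediately below $\log\beta$.

In this subsection $v=2^m$ and $r:=n-m$. Let $\mathcal H_n^m$ be the set of entropies of the BCNs in $\mathcal B_n^m$, and let
$$z_0:=\beta-\frac{2\delta}{N},\qquad J:=[\log z_0,\ \log\beta].$$
The interval $[z_0,\beta]$ is shorter than the gap $[\beta,v]$ by the factor $2^{n-1}$.

**Theorem 4.** *For every $\varepsilon>0$ there is an $r_0$ such that, for all $m\ge1$ and $n\ge m+r_0$,*
$$(1-\varepsilon)\Lambda\le\log_2|\mathcal H_n^m\cap J|\le\log_2|\mathcal H_n^m|\le(1+\varepsilon)\Lambda,$$
*where $\Lambda:=(n-m)(2^m-1)2^n$.*

For the lower bound, we redirect edges of $G^*$ from the core to earlier vertices of the chain. Abrams et al. (2022) also encode polynomials by the backward edges of a path. Here each vertex has only $v-1$ backward edges, and the Perron root must stay in $[z_0,\beta]$. To make each edge carry almost $r$ bits, we use a short initial part of the chain as a precomputed table, in the spirit of Brauer's (1939) method for addition chains. A Liouville-type inequality then separates the Perron roots.

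From now on, $r$ is larger than a suitable absolute constant, and $o(1)$ refers to $r\to\infty$, uniformly in $m$. Note that $N>2^r$ and $d\ge N/2$, so (4) gives $\delta\le2^{1-N/2}$. Put
$$s:=\lceil 6n/m\rceil,\qquad W:=\lfloor 2^r/r^3\rfloor,\qquad T:=8svW+1 .$$
Then $6\le s\le6r+6$ and $vW\le N/r^3$. It follows that
$$v^s\ge N^6,\qquad d-2(T+s)=(1-o(1))N. \tag{9}$$

A list of sets $B=(B_0,\dots,B_{d-1})$ is *admissible* if, for every $i$,
$$B_i\subseteq\{j:1\le j\le i-s\},\qquad |B_i|\le v-1. \tag{10}$$
Given such a list, form $G(B)$ from $G^*$ as follows. At each chain vertex $i$, replace $|B_i|$ of the edges into $K$ by edges to the chain vertices in $B_i$. It will not matter which edges are replaced. The out-degrees do not change, so $G(B)$ is the transition graph of a BCN in $\mathcal B_n^m$.

Define integer polynomials by $q_0:=0$ and
$$q_{i+1}(z):=zq_i(z)+1-\sum_{j\in B_i}q_j(z),\qquad 0\le i\le d-1. \tag{11}$$
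In particular, $q_1=1$. Write $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial $P$. Induction gives
$$\deg q_i<i,\qquad \|q_i\|\le v^i-1. \tag{12}$$

**Lemma 1.** *If $B$ is admissible, then the Perron root $\lambda$ of $G(B)$ satisfies $(v-\lambda)q_d(\lambda)=1$ and $z_0\le\lambda\le\beta$.*

*Proof.* Consider (1) with a number $z\ne0$ in place of $\lambda$. All core vertices have the same successors, so a solution $w$ takes a constant value $w_0$ on $K$. With the convention $w(d)=0$, the equations become
$$\begin{aligned}
w(1)&=(z-v+1)w_0,\\
w(i+1)&=zw(i)-\sum_{j\in B_i}w(j)-(v-1-|B_i|)w_0,\qquad 1\le i\le d-1.
\end{aligned}$$
By (11), these are equivalent to $w(i)=w_0\big(1-(v-z)q_i(z)\big)$ for $1\le i\le d$. Thus $z\ne0$ is an eigenvalue if and only if
$$(v-z)q_d(z)=1. \tag{13}$$
This proves the first assertion. Every vertex can reach the deficient vertex $d-1$, so Theorem 3 gives $\lambda\le\beta$.

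For the lower bound, let $Q_i:=\sum_{j=0}^{i-1}z_0^j$. Since $z_0\ge v-\frac12\ge\sqrt v$, (9) gives $vz_0^{-s}\le N^{-2}$. Each $j\in B_i$ satisfies $Q_j\le z_0^{-s}Q_{i+1}$, so
$$\sum_{j\in B_i}Q_j\le N^{-2}Q_{i+1}.$$
We claim that
$$(1-iN^{-2})Q_i\le q_i(z_0)\le Q_i,\qquad 0\le i\le d.$$
This is clear for $i=0$. Suppose it holds up to $i$. The terms subtracted in (11) are then non-negative at $z_0$, so $q_{i+1}(z_0)\le z_0Q_i+1=Q_{i+1}$. Also,
$$q_{i+1}(z_0)\ge(1-iN^{-2})(z_0Q_i+1)-N^{-2}Q_{i+1}=\big(1-(i+1)N^{-2}\big)Q_{i+1}.$$
This proves the claim.

By (3), $\sum_{j=0}^{d-1}\beta^j=\beta^d/(v-1)=1/\delta$. Since $z_0/\beta\ge1-2\delta/N$ and $d\le N$, we get $Q_d\ge(z_0/\beta)^d/\delta\ge(1-2\delta)/\delta$. Therefore
$$(v-z_0)q_d(z_0)\ge\Big(1+\frac2N\Big)\Big(1-\frac1N\Big)(1-2\delta)\ge1,$$
where the last step uses $\delta\le2^{1-N/2}$ and that $N$ is large. The left-hand side of (13) vanishes at $z=v$, so (13) has a solution in $[z_0,v)$. Hence $\lambda\ge z_0$. $\square$

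The next lemma constructs the table. For $A\subseteq\{1,\dots,T\}$, put $\sigma_A:=\sum_{j\in A}q_j$. This polynomial depends only on $A$ and on $B_0,\dots,B_{T-1}$.

**Lemma 2.** *There are sets $B_0,\dots,B_{T-1}$ satisfying (10), a number $\kappa\in\{0,1\}$, and a family $\mathcal F$ of $(W-1)^{v-1}$ subsets of $\{1,\dots,T\}$, each of size $v-1$, with the following property. For distinct $A,A'\in\mathcal F$, the lowest nonzero term of $\sigma_A-\sigma_{A'}$ has degree exactly $\kappa$.*

*Proof.* Write $q_j\equiv\alpha_j+\gamma_jz\pmod{z^2}$. Then $(\alpha_1,\gamma_1)=(1,0)$, and
$$\alpha_{i+1}=1-\sum_{j\in B_i}\alpha_j,\qquad \gamma_{i+1}=\alpha_i-\sum_{j\in B_i}\gamma_j. \tag{14}$$
We perform at most $4vW$ operations. Operation number $\tau$ chooses $B_i$ for $i=2s\tau$, and may also set $B_{i-1}=\{1\}$. Its *result* is the index $i+1\le T$. Each element of $B_i$ will be $1$ or an earlier result, and hence at most $i-2s+1$. All sets not chosen in this way are empty. Thus the inclusions in (10) hold.

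*Case $v\ge4$.* An operation with $B_i=\{j\}$ produces the constant term $1-\alpha_j$. Two such operations therefore copy $\alpha_j$ to a new index $j''$. Let $j'$ be any index that was available before this copy, possibly $j$ itself. A third operation, with the set $\{j',j''\}$, produces $1-\alpha_j-\alpha_{j'}$. A fourth produces $\alpha_j+\alpha_{j'}$. So one addition costs four operations and uses sets of size at most two.

Consider the numbers $gW^t$, where $1\le g\le W-1$ and $0\le t\le v-2$. There are fewer than $vW$ of them. Each of them except $1=\alpha_1$ is a sum of two smaller ones, since
$$gW^t=(g-1)W^t+W^t\quad(g\ge2),\qquad W^t=(W-1)W^{t-1}+W^{t-1}\quad(t\ge1).$$
We can thus obtain indices $j(g,t)\le T$ with $\alpha_{j(g,t)}=gW^t$. Let $\mathcal F$ consist of the sets
$$\{j(g_0,0),\dots,j(g_{v-2},v-2)\},\qquad 1\le g_t\le W-1.$$
The constant terms $\sigma_A(0)=\sum_tg_tW^t$ are distinct, by uniqueness of the expansion in base $W$. The lemma holds with $\kappa=0$.

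*Case $v=2$.* Suppose that $(\alpha_j,\gamma_j)=(1,g)$. Perform an operation with $B_{i-1}=\{1\}$ and $B_i=\{j\}$. By (14), $\alpha_i=0$, and the result $j'$ has $(\alpha_{j'},\gamma_{j'})=(0,-g)$. In the next operation take $B_{i-1}=\emptyset$ and $B_i=\{j'\}$. Now $\alpha_i=1$, and the result has the pair $(1,g+1)$.

Starting from the index $1$, fewer than $2W$ operations give indices with the pairs $(1,g)$ for $1\le g\le W-1$. Let $\mathcal F$ consist of the corresponding singletons. The lemma holds with $\kappa=1$. $\square$

We also need the following form of Liouville's classical inequality.

**Lemma 3.** *Let $P$ be a nonzero integer polynomial of degree less than $D$. If $P(\lambda)=0$ and $0\le\lambda<v$, then*
$$v-\lambda\ge\frac{1}{\|P\|\,D^2\,v^{D-1}}.$$

*Proof.* Write $P=(z-v)^kP_1$, where $P_1$ has integer coefficients and $P_1(v)\ne0$. On the unit circle $|z-v|\ge1$, so $|P_1|\le|P|\le\|P\|$ there. By Cauchy's estimate, every coefficient of $P_1$ has modulus at most $\|P\|$. Since $P_1(\lambda)=0$, the mean value theorem gives
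$$1\le|P_1(v)|\le(v-\lambda)\|P\|D^2v^{D-1}.\qquad\square$$

*Proof of Theorem 4.* We begin with the lower bound. Fix $B_0,\dots,B_{T-1}$ and $\mathcal F$ as in Lemma 2, and let
$$I:=\{i:\ T+s\le i\le d-1-(T+s)\}.$$
For $i\in I$, choose $B_i\in\mathcal F$ arbitrarily. For all other $i\ge T$, let $B_i=\emptyset$. Each of the resulting $|\mathcal F|^{|I|}$ lists is admissible, and by Lemma 1 it gives an entropy in $J$. We show that these entropies are distinct.

Let $B\ne\tilde B$ be two such lists, with polynomials $q_i$ and $\tilde q_i$. These polynomials agree for $i\le T$. Iterating (11) therefore gives
$$q_d-\tilde q_d=\sum_{i\in I}z^{d-1-i}\big(\sigma_{\tilde B_i}-\sigma_{B_i}\big)=z^{T+s}P$$
for an integer polynomial $P$. If $B_i\ne\tilde B_i$, the lowest nonzero term of the $i$th summand has degree $d-1-i+\kappa$. These degrees are distinct, so $P\ne0$. By (12),
$$\deg P<d-T-s,\qquad \|P\|\le2N(v-1)v^T\le2N^2v^T.$$

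Suppose that $G(B)$ and $G(\tilde B)$ have the same Perron root $\lambda$. Lemma 1 gives $q_d(\lambda)=\tilde q_d(\lambda)$, so $P(\lambda)=0$. Lemma 3, (9) and (4) now yield
$$v-\lambda\ge\frac{v^{s}\,v^{1-d}}{2N^4}\ge\frac{N^2}{2}\,\delta>2\delta.$$
This contradicts $\lambda\ge z_0\ge v-2\delta$. Hence
$$\log_2|\mathcal H_n^m\cap J|\ge|I|\,(v-1)\log_2(W-1)=(1-o(1))\Lambda,$$
because $|I|=d-2(T+s)=(1-o(1))N$ and $\log_2(W-1)=(1-o(1))r$.

For the upper bound, we use a spanning-tree encoding, as is usual when counting automata. Each value $\lambda_M$ is the Perron root of a strongly connected graph with $k\le N$ vertices and at most $vk$ edges. Choose a spanning tree directed away from a root, order the children of each vertex, and number the vertices in depth-first order. There are at most $4^N$ ordered rooted trees with at most $N$ vertices.

The number of remaining edges is at most $vk-(k-1)\le E:=(v-1)N+1$. They can be chosen in at most
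$$\sum_{j\le E}\binom{N^2}{j}\le\Big(\frac{eN^2}{E}\Big)^E\le2^{(r+3)E}$$
ways. Thus $\log_2|\mathcal H_n^m|\le2N+(r+3)E=(1+o(1))\Lambda$. $\square$

### 3.3 Computational complexity

Fix a function $\mu$, computable in time polynomial in $n$, with $1\le\mu(n)\le n$. Examples are $\mu(n)=1$, $\mu(n)=\max\{1,n-1\}$, and $\mu(n)=n$.

**Problem 1.** Given Boolean formulas for a BCN with $n$ state-variables and $m=\mu(n)$ inputs, decide whether $h_S=m\log2$.

Hardness below refers to polynomial-time many-one reductions. The *strong exponential time hypothesis* (SETH), which originates in Impagliazzo and Paturi (2001), asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\ell$ variables cannot be solved in time $O(2^{(1-\varepsilon)\ell})$. The notation $O^*$ hides factors polynomial in the size of the instance.

**Theorem 5.**

*(a) If $\mu(n)=n$ for all $n$, then Problem 1 is coNP-complete.*

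*(b) If $\mu(n)<n$ for all $n\ge2$, then Problem 1 is PSPACE-complete.*

*(c) If $\mu(n)\le n-n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then it is PSPACE-hard to distinguish $h_S=m\log2$ from $h_S=0$. This holds even when each $f_i$ depends on at most two of its arguments.*

*(d) For every $\mu$, Problem 1 can be solved in time $O^*(2^{n+m})$. Under SETH, it cannot be solved in time $O^*(2^{(1-\varepsilon)(n+m)})$ for any $\varepsilon>0$.*

The hardness in (a) is due to Laschov and Margaliot (2014). Their reduction maps a formula to a BCN in $\mathcal B_n^n$ that has maximal entropy exactly when the formula is unsatisfiable. For (b) and (c) we use the following problem.

**Problem 2.** Given Boolean formulas for $F:\mathcal S^t\to\mathcal S^t$ and $H:\mathcal S^t\to\mathcal S$, and a point $y_0\in\mathcal S^t$, decide whether $H(F^k(y_0))=0$ for all $k\ge0$.

Problem 2 is PSPACE-complete by the standard encoding of a deterministic polynomial-space Turing machine. Here $y_0$ is the initial configuration, $F$ performs one step, and $H$ recognizes rejecting configurations. Each bit of the next configuration depends on a bounded number of bits of the current one, so the formulas have polynomial size.

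*Proof of Theorem 5.* We apply Theorem 3 with $v=2^m$.

*(a)* When $m=n$, a full trap must contain every state. So the entropy is not maximal if and only if $f(a,u)=f(a,u')$ for some state $a$ and some $u\ne u'$. This certificate can be checked in polynomial time, so the problem is in coNP. Hardness was recalled above.

*(b)* Deficiency of a state can be tested in polynomial space. So can reachability between two states, by Savitch's theorem that nondeterministic and deterministic polynomial space coincide. Running over all states, we can test in polynomial space whether each of them reaches a deficient state. Hence Problem 1 is in PSPACE.

For hardness, we replace the chain of $G^*$ by a computation. Given an instance of Problem 2, let $n:=t+1$ and $m:=\mu(n)\le t$. Write a state as $(b,y)\in\mathcal S\times\mathcal S^t$. Let $\iota(u)\in\mathcal S^t$ be the input $u$ padded with zeros, and fix an input $u^*\ne0$. Define
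$$f((b,y),u):=\begin{cases}
(0,\iota(u)),&u\ne0,\\
(1,y_0),&u=0,\ b=0,\\
(1,F(y)),&u=0,\ b=1,\ H(y)=0,\\
(0,\iota(u^*)),&u=0,\ b=1,\ H(y)=1.
\end{cases}$$
Formulas for $f$ can be written in polynomial time. The deficient states are exactly the states $(1,y)$ with $H(y)=1$.

If the instance is positive, then the states $(0,y)$, $y\in\mathcal S^t$, together with the states $(1,F^k(y_0))$, $k\ge0$, form a full trap. If it is negative, then $(1,y_0)$ reaches a deficient state under the zero input. Every state reaches $(1,y_0)$ under the inputs $u^*,0$, so there is no full trap.

*(c)* The entropy takes every initial state into account, so we add a counter that restarts the computation periodically. For $y\in\mathcal S^t$, $c\in\{0,\dots,2^t-1\}$ and $b\in\mathcal S$, let
$$\Phi(y,c,b):=\big(y',\ (c+1)\bmod 2^t,\ b\wedge\neg H(y)\big),$$
where $y'=y_0$ if $c=2^t-1$, and $y'=F(y)$ otherwise.

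In a positive instance, $b=1$ along the entire orbit of $\xi:=(y_0,0,1)$. In a negative instance, $H(F^k(y_0))=1$ for some $k<2^t$. Every orbit of $\Phi$ reaches a point with $(y,c)=(y_0,0)$ within $2^t$ steps. So in this case every orbit has $b=0$ from time $2^{t+1}$ on.

Take a polynomial-size circuit for $\Phi$ whose gates have at most two arguments. By inserting copy gates, arrange it in layers $0,\dots,D$, so that each gate reads only the preceding layer. Layer $0$ holds the arguments and layer $D$ holds the outputs. Identify layer $D$ with layer $0$, and make every gate a state-variable. This gives a BN. If $Z(k)$ is the content of layer $0$ at time $k$, then for every initial state
$$Z(k+D)=\Phi(Z(k)),\qquad k\ge0.$$

Let $b(k)$ be the last bit of $Z(k)$. In a negative instance, $b(k)=0$ for all $k\ge k_0:=D2^{t+1}$, whatever the initial state. In a positive instance, initialize layers $0,\dots,D-1$ with the values that they take when the circuit is evaluated at $\xi$. Then $Z(0)=\xi$ and $Z(1)=\dots=Z(D)=\Phi(\xi)$, so $b(k)=1$ for all $k$.

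Let $p$ be the number of variables in this BN. By the assumption on $\mu$, we can choose $n$ polynomial in $p$ with $n-\mu(n)\ge p$. Put $m:=\mu(n)$ and add the state-variables
$$V_i(k+1)=U_i(k)\wedge b(k),\qquad 1\le i\le m.$$
Add also $n-m-p$ variables whose update function is zero. Each update function has at most two arguments.

In a positive instance, $|\mathcal A^j|\ge2^{m(j-1)}$, so $h_S=m\log2$. In a negative instance, a trajectory is determined by its initial state and its first $k_0$ inputs. Then $|\mathcal A^j|\le2^{n+mk_0}$ for all $j$, so $h_S=0$.

*(d)* For the upper bound, construct the transition graph and search backwards from the deficient states. The entropy is maximal if and only if some state is not found.

For the lower bound, let $g(X,U_2,\dots,U_m)$ be a formula in $n+m-1$ variables, and define
$$f(X,U):=\big(X_{m+1},\dots,X_n,\ U_1\wedge\neg g(X,U_2,\dots,U_m),\ U_2,\dots,U_m\big).$$
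A state $X$ is full if and only if $g(X,\cdot)$ vanishes identically. A full state has the same successors as in the shift register $(X,U)\mapsto(X_{m+1},\dots,X_n,U)$, whose transition graph is strongly connected. So a full trap must contain every state. Thus the entropy is maximal if and only if $g$ is unsatisfiable.

Given a CNF formula in $\ell\ge2$ variables, put $n:=\lfloor\ell/2\rfloor$ and $m:=\mu(n)$. Enumerate the assignments to $\ell-(n+m-1)$ of its variables, and apply the construction to each restricted formula. Since $n+m\ge\ell/2$, an $O^*(2^{(1-\varepsilon)(n+m)})$ algorithm for Problem 1 would decide satisfiability in time
$$O^*\big(2^{\ell-\varepsilon(n+m)}\big)\le O^*\big(2^{(1-\varepsilon/2)\ell}\big).$$
This contradicts SETH. $\square$

**Remark 2.** Unless $\mathrm P=\mathrm{PSPACE}$, the entropy of the networks in (c) cannot be approximated in polynomial time within any multiplicative factor, or with additive error less than $\frac m2\log2$. The additive bound is optimal, since one may always answer $\frac m2\log2$.

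The number of arguments in (c) is optimal as well. If each $f_i$ depends on at most one argument, then $h_S=m'\log2$, where $m'$ is the number of inputs on which some $f_i$ depends. Indeed, a trajectory then determines, and is determined by, its initial state and the values of these inputs.

## 4. Conclusions

A BCN without a full trap loses a definite amount of entropy. For all $1\le m\le n$, we found the smallest possible loss and the unique transition graph that attains it. For $n-m\to\infty$, we counted the possible entropy values to first order in the exponent, and showed that this count is already reached immediately below the gap. We also showed that deciding maximal entropy changes from coNP-complete to PSPACE-complete as soon as there are fewer inputs than state-variables.

Theorem 4 gives the size of $\mathcal H_n^m$ on a logarithmic scale, but it does not list its elements. The complete description requested by Laschov and Margaliot remains open. It would also be interesting to find the leading constant of $\log|\mathcal H_n^m|$ when $n-m$ is bounded, and the second largest entropy when each update function has a bounded number of arguments.

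## References

Abrams, A., Landau, Z., Pommersheim, J., and Srivastava, N. (2022). On eigenvalue gaps of integer matrices. arXiv:2212.07032.

Akutsu, T., Hayashida, M., Ching, W.-K., and Ng, M. K. (2007). Control of Boolean networks: hardness results and algorithms for tree structured networks. *J. Theoret. Biol.*, 244, 670–679.

Alhazov, A., Ferrari-Dominguez, V., Freund, R., Glade, N., and Ivanov, S. (2023). A P systems variant for reasoning about sequential controllability of Boolean networks. arXiv:2303.00110.

Brauer, A. (1939). On addition chains. *Bull. Amer. Math. Soc.*, 45, 736–739.

Brualdi, R. A., and Hoffman, A. J. (1985). On the spectral radius of (0,1)-matrices. *Linear Algebra Appl.*, 65, 133–146.

Cha, H., and Shan, H. (2026). Asymptotic maximum spectral radius of nonregular graphs. arXiv:2610.04947.

Cheng, D., Qi, H., and Li, Z. (2011). *Analysis and Control of Boolean Networks: A Semi-tensor Product Approach*. Springer.

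Friedland, S. (1985). The maximal eigenvalue of 0-1 matrices with prescribed number of ones. *Linear Algebra Appl.*, 69, 33–69.

Guibas, L. J., and Odlyzko, A. M. (1981). String overlaps, pattern matching, and nontransitive games. *J. Combin. Theory Ser. A*, 30, 183–208.

Hochma, G., Margaliot, M., Fornasini, E., and Valcher, M. E. (2013). Symbolic dynamics of Boolean control networks. *Automatica*, 49, 2525–2530.

Horn, R. A., and Johnson, C. R. (1985). *Matrix Analysis*. Cambridge University Press.

Impagliazzo, R., and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62, 367–375.

Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. *J. Theoret. Biol.*, 22, 437–467.

Laschov, D., and Margaliot, M. (2014). On Boolean control networks with maximal topological entropy. arXiv:1407.1431.

Lind, D. (1984). The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory Dynam. Systems*, 4, 283–300.

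Lind, D. (1989). Perturbations of shifts of finite type. *SIAM J. Discrete Math.*, 2, 350–365.

Mérai, L., and Shparlinski, I. E. (2023). Number of characteristic polynomials of matrices with bounded height. arXiv:2310.09052.

Stevanović, D. (2004). The largest eigenvalue of nonregular graphs. *J. Combin. Theory Ser. B*, 91, 143–146.

Xi, W., and Wang, L. (2020). The $A_\alpha$ spectral radius and maximum outdegree of irregular digraphs. *Discrete Optim.*, 38, 100592.
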